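# Effects of measuring only the position on the limit of feedback cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a particle on a line cooled by a spatially uniform feedback force, and ask how much mutual information is needed when the sensor reads only the position. For Langevin dynamics and Gaussian position errors of adaptively chosen size, we find the optimal form of the cooling bound of Ito and Sano. At small information rates it is four times tighter than theirs. We then consider a dilute gas at temperature $T$ with a constant collision rate. To leading order as the effective temperature $T_{\rm eff}$ tends to zero, the least information per collision is $\chi\ln(T/T_{\rm eff})$. Here $\chi=3/2$ for unrestricted sensors, $\chi=2$ for position sensors of any design, and $\chi=3$ for position sensors with Gaussian errors. The lower bound for $\chi=2$ assumes that the number $N$ of measurements per mean collision time obeys $\ln\ln N=o(\ln(T/T_{\rm eff}))$.

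## Introduction

A feedback controller can draw heat from a single reservoir at a rate limited by the information it acquires [1,2]. Ito and Sano [3] expressed this limit as a bound on the violation of the fluctuation-dissipation theorem. For the effective temperature of a Brownian particle they obtained

$$\frac{T-T_{\rm eff}}{T}\le \dot I\,t_r, \tag{1}$$

where $\dot I$ is the information rate and $t_r$ is the relaxation time of the velocity. Later work sharpened Eq. (1) to

$$\frac{T-T_{\rm eff}}{T}\le \frac{\dot I\,t_r}{1+\dot I\,t_r}, \tag{2}$$

with equality for a Kalman filter fed by a velocity sensor [4,5]. The precision and gain needed to approach Eq. (2) are studied in Refs. [6,7]. Leighton et al. [8] bound the information rate for general Markov dynamics, including jumps. They attain their bound for state-independent dynamics with a controller that sees the whole state.

Ito and Sano read Eq. (1) as saying that the controller must learn the velocity before the bath erases it, and both of their models measure the velocity. Optical experiments, however, record the position. Particular linear loops with position readout have been analyzed [9]. The rate-cost theory of partially observed systems [10] lets an encoder process a history of observations before the information is counted. We know of no cooling limit that charges for each position reading and is optimal over the design or the schedule of the readings.

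We derive such limits for two reservoirs. One is the Langevin bath of Ref. [3]. The other is a dilute gas, motivated by the vacuum experiments discussed there and by the recent detection of single collisions with levitated particles [11,12]. Our main tool is a form of the velocity-averaging lemma of kinetic theory [13]. It shows that a position sensor cannot notice a collision promptly unless the velocity, given the position, was already known far more accurately than cooling requires. Explicit protocols then show that our bounds are sharp.

## System and feedback protocol

A particle of mass $m$ has phase point $\Gamma=(x,v)$. Initially $x$ and $v$ are independent nondegenerate Gaussian variables, and $v$ is Maxwellian at temperature $T$. In the Langevin bath,

$$m\dot v=-\gamma v+F(t,y)+\xi(t), \tag{3}$$

where $\xi$ is white Gaussian noise of intensity $2\gamma k_BT$, and $t_r=m/\gamma$.

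In the gas, $m\dot v=F(t,y)$ between collisions. These occur at the times of a Poisson process of rate $\nu$ and change the velocity to

$$v'=(1-b)v+bU,\qquad b=\frac{2m_g}{m+m_g}. \tag{4}$$

Here $U$ is an independent Maxwellian velocity of a molecule of mass $m_g\le m$. This is the collision model of Keilson and Storer [14].

Measurements take place at fixed times $t_1<t_2<\cdots$, finitely many in any bounded interval. The outcome $y_i$ has conditional density $g_i(y_i|\Gamma(t_i),y_{<i})$, so the sensor may be readjusted or switched off according to earlier outcomes. For a *position sensor*, $g_i$ does not depend on $v$. A position sensor has *Gaussian errors* if $y_i=x(t_i)+\sigma_i\zeta_i$, with independent standard normal $\zeta_i$ and with $\sigma_i\in(0,\infty]$ any function of $y_{<i}$.

The force may depend on all outcomes obtained so far and may contain impulses. As in the two models of Ref. [3], it does not depend on $x$. The controller therefore knows $\theta(t)=\int_0^tF\,dt'/m$, and reading $x$ is equivalent to reading the first of the free coordinates

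$$X=x-\int_0^t\theta\,dt',\qquad V=\dot X=v-\theta .$$

In the gas, $X(t)$ is a broken line with kinks at the collisions.

Let $\langle I_i\rangle$ be the mutual information between $\Gamma(t_i)$ and $y_i$ given $y_{<i}$ [1,2]. We define

$$\dot I=\limsup_{\tau\to\infty}\frac1\tau\sum_{t_i\le\tau}\langle I_i\rangle,\qquad k_BT_{\rm eff}=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau m\langle v^2\rangle\,dt. \tag{5}$$

When $g_i$ does not depend on $y_{<i}$, $\langle I_i\rangle$ is at most the unconditioned information used in Ref. [3]. Our lower bounds then hold for that quantity too.

## Main result

**Theorem 1.** *In the Langevin bath, every protocol whose position sensor has Gaussian errors satisfies, with $a=\dot I t_r$,*

$$\frac{T-T_{\rm eff}}{T}\le\begin{cases}a/4, & a\le1,\\[2pt] a^2/(1+a)^2, & a\ge1.\end{cases} \tag{6}$$

*The right-hand side is optimal for every $a$.*

For $a\le1$ this is one quarter of the bound (1). For $a\ge1$ it is the square of the bound (2), so deep cooling needs twice the information that a velocity sensor needs.

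For the gas, let $\dot I_{\min}(T_{\rm eff})$ be the infimum of $\dot I$ over protocols in a given class whose effective temperature is at most $T_{\rm eff}$.

**Theorem 2.** *In the gas, at fixed mass ratio,*

$$\lim_{T_{\rm eff}\to0}\frac{\dot I_{\min}}{\nu\ln(T/T_{\rm eff})}=\chi=\begin{cases}3/2 & \text{for all sensors},\\ 2 & \text{for all position sensors},\\ 3 & \text{for position sensors with Gaussian errors}.\end{cases} \tag{7}$$

*In the second line we allow at most $N$ measurement times in any interval of length $1/\nu$. Here $N$ is any function of $T_{\rm eff}$ with $N\ge(T/T_{\rm eff})^2$ and $\ln\ln N=o(\ln(T/T_{\rm eff}))$.*

The lowest temperature thus falls as $e^{-\dot I/\chi\nu}$, to leading order in the exponent. The first line is an elementary baseline. The second is our principal result: no choice of error distribution, grating or adaptive readout lets a position sensor match a velocity sensor. The condition on $N$ admits every power of $T/T_{\rm eff}$.

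The numbers have a simple interpretation. To keep $\langle v^2\rangle$ of order $\delta$, a collision must be noticed within a time of order $\delta$, which costs $\ln(1/\delta)$. Its size must be found to within $\sqrt\delta$, which costs half as much. A position sensor is forced to find the size to within $\delta$. Gaussian errors force it to learn both $x$ and $v$ to within $\delta^{3/2}$.

## Proof

This section proves the lower bounds. The matching protocols are given in the next section.

### Langevin bath

Set $t_r=k_BT/m=1$ and assume $a<\infty$. Given the outcomes, $\Gamma$ is Gaussian with a covariance $\Sigma$ that obeys

$$\dot\Sigma_{xx}=2\Sigma_{xv},\qquad\dot\Sigma_{xv}=\Sigma_{vv}-\Sigma_{xv},\qquad\dot\Sigma_{vv}=2-2\Sigma_{vv}$$

between measurements. Put $\alpha=\Sigma_{xv}/\Sigma_{xx}$, $w=\alpha^2\Sigma_{xx}$, $S=\Sigma_{vv}-w$ and $R=S/\Sigma_{xx}$. A position measurement does not change the law of $v$ given $x$. Hence $\alpha$ and $S$ are continuous, and

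$$\dot\alpha=R-\alpha-\alpha^2,\qquad \dot S=2(1-S-\alpha S),\qquad wSR=\alpha^2S^2. \tag{8}$$

Each measurement lowers $\frac12\ln\det\Sigma$ by the information it yields. Between measurements this quantity grows at the rate $1/S-1$. Therefore

$$\sum_{t_i\le\tau}\langle I_i\rangle=\int_0^\tau\Big\langle\frac1S-1\Big\rangle dt-\frac12\Big\langle\ln\frac{\det\Sigma(\tau)}{\det\Sigma(0)}\Big\rangle . \tag{9}$$

Since $\det\Sigma(\tau)=O(\tau)$, the long-time average of $\langle1/S\rangle$ is at most $1+a$. Also $\langle v^2\rangle\ge\langle S+w\rangle$.

Because $S+w\le1$, we have $R\ge2\alpha S-wS\ge2\alpha S-S(1-S)$. Thus $Z=\alpha+S-1$ satisfies $\dot Z\ge-(2+\alpha-S)Z$. As $Z(0)=0$, it follows that $\alpha\ge1-S$ at all times.

Fix $s\in(0,1/2]$, and put $c=s(2-s)$, $M=S(1+2\alpha)$ and $M_0=2-S$. Equation (8) gives

$$\dot S=M_0-M,\qquad \dot M=2SR+\frac{MM_0}{S}-\frac{3M^2}{2S}+\frac S2 .$$

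We use $w+c^2SR/M^2\ge c(1-S/M)$ and $M^{-2}\ge2/(MM_0)-M_0^{-2}$ to obtain

$$w-\frac{d}{dt}\frac{c^2}{2M}\ge S(1-S)-\frac{1-S}{S}(S-s)^2\Big(1-\frac{s}{M_0}\Big)^2+B\Big(\frac1M-\frac1{M_0}\Big), \tag{10}$$

where

$$B=\frac{c^2}{2}\Big(\frac{M_0}{S}+\frac S{M_0}\Big)-cS\ge c(c-S).$$

Write $Y=(S-s)^2(1-S)/(SM_0)$. If $B\ge0$, the last term of Eq. (10) is at least $B\dot S/M_0^2$. If $B<0$, then $3s/2\le c\le2s$ gives

$$-B\le2s(S-3s/2)\le(S-s)^2 .$$

Moreover $\alpha\ge1-S$ gives $M\ge S(3-2S)$, so

$$\frac1M-\frac1{M_0}\le\frac{2(1-S)^2}{S(3-2S)M_0}\le\frac23\,\frac{1-S}{SM_0}.$$

In both cases the last term of Eq. (10) is at least $\dot\Psi-\frac23Y$. Here $\Psi(S)$ is defined by $\Psi'=\max(B,0)/M_0^2$ and $\Psi(1)=0$.

With $\lambda=2s^2(1-s)$ we have the identity

$$2S-S^2+\frac\lambda S=4s-3s^2+\frac{(S-s)^2}{S}(2-2s-S).$$

Since $(1-S)/M_0\le1/2$ and $s/M_0\le1/2$,

$$2-2s-S-(1-S)\Big(1-\frac s{M_0}\Big)^2\ge\frac{1-S}{M_0}\Big[2(1-2s)+\frac{3s}2\Big]\ge\frac34\,\frac{1-S}{M_0}.$$

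This contributes $\frac34Y$, which exceeds the loss $\frac23Y$. Consequently

$$S+w+\frac\lambda S\ge4s-3s^2+\frac d{dt}\Big(\frac{c^2}{2M}+\Psi\Big). \tag{11}$$

The expression in parentheses is bounded below by a constant times $\ln S$. We average Eq. (11) up to times $\tau\to\infty$ at which $\langle1/S\rangle$ stays bounded, and find

$$T_{\rm eff}/T+\lambda(1+a)\ge4s-3s^2 .$$

The choice $s=\min\{1/2,1/(1+a)\}$ gives Eq. (6).

### A second law for the gas

Set $\nu=k_BT/m_g=1$ and $P=k_BT_{\rm eff}/m$. The density $W(v,v')$ of $v'$ in Eq. (4) is bounded, and it is bounded away from zero on compact sets. We write $\varphi$ for the standard normal density and $C,c$ for positive constants independent of $P$.

The symbol $\mathsf E$ denotes the ensemble average combined with a uniform average over a time in $[0,\tau]$, with $\tau$ large. Terms $o(1)$ vanish as $P\to0$, uniformly over protocols, after $\tau\to\infty$. We may assume $\dot I\le3\ln(1/P)$.

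The following inequality is a variational form of the entropy-rate bound of Ref. [8]. We prove it by comparison with a reversed process, as in Refs. [1–3].

**Lemma 1.** *Let $r(v',v)$ be a rate density for jumps from $v'$ to $v$, which may also depend on $t$, $x$ and the earlier outcomes. Let $\bar r(v')=\int r(v',v)dv$. If the negative parts of the terms below are integrable, then*

$$\dot I\ge\liminf_{\tau\to\infty}\mathsf E\Big[\int W(v,v')\ln\frac{r(v',v)}{W(v,v')}\,dv'+1-\bar r(v)\Big]. \tag{12}$$

*Proof.* Describe a history by $y$, $\Gamma(0)$, and the times and velocity increments of the collisions. Its density is $\rho_0(\Gamma(0))\,e^{-\tau}\prod W\prod g_i$.

For the reversed process, draw $y$ from its true marginal $\Pr(y)$ and draw $\Gamma(\tau)$ from a product $\tilde\rho$ of Cauchy densities. Then run backward under the same force with jump rates $r$. For fixed $y$, collision times and increments, the map $\Gamma(0)\mapsto\Gamma(\tau)$ preserves area. In the same variables, the reversed process therefore has density $\Pr(y)\,\tilde\rho(\Gamma(\tau))\,e^{-\int\bar r\,dt}\prod r$, of total mass at most one.

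By Jensen's inequality, the logarithm of the ratio of the two densities has nonnegative mean. The mean of $\ln[\prod g_i/\Pr(y)]$ is $\sum\langle I_i\rangle$. The boundary terms are $O(\ln\tau)$ along times at which $\langle v^2\rangle$ stays bounded, because $\langle x^2\rangle=O(\tau^2)$. Replacing the mean sum over collisions by its time integral gives Eq. (12). ∎

Take $r=(v'^2/P)\,q(v)$, where $\int q\,dv\le1$. As $W$ is bounded, Eq. (12) becomes

$$\dot I\ge\ln(1/P)+\liminf_{\tau\to\infty}\mathsf E\ln q(v)-C. \tag{13}$$

A centered Gaussian $q$ of variance $P$ gives $\dot I\ge\frac32\ln(1/P)-C$ for every sensor. For position sensors we shall find a better $q$, which depends on $x$.

### Hiding a fast particle

We first recall a standard property of Hellinger processes [15]. Let a record be generated step by step with conditional densities $Q_i$, and let $g_i$ be alternative conditional densities. Put

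$$H_i=\int(\sqrt{g_i}-\sqrt{Q_i})^2dy_i,\qquad G=\sum_iH_i,\qquad L=\prod_i g_i/Q_i .$$

Then, for $\epsilon\le1$,

$$Q(G\le\epsilon,\ L<1/4)\le4\epsilon. \tag{14}$$

To see this, stop just before the sum of the $H_i$ would exceed $\epsilon$. The process $\sqrt L/\prod(1-H_i/2)$ is a $Q$-martingale. The stopped $L$ thus has $\langle\sqrt L\rangle\ge1-\epsilon/2$ and $\langle L\rangle\le1$. Hence $\langle(1-\sqrt L)^2\rangle\le\epsilon$, which implies Eq. (14).

The next lemma is the central step. For a phase-space density $f$, let

$$\rho^f_t(x)=\int f(x-vt,v)\,dv$$

be its position density after free flight. The lemma says that if $v$ given $x$ is spread over much more than $\delta$, then a fast population fits underneath $\rho^f_t$ for a time $\delta$. The proof combines velocity averaging [13], the Rademacher–Menshov chaining argument, and a potential like the one in Kaufman's projection theorem [16]. The factor $\ln N$ is familiar from directional maximal operators [17].

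**Lemma 2.** *Let $p\ge0$ have mass at most one and be supported in $|v|\le1$. Let $h\le1/2$ be a multiple of $\delta$, let $\mathcal T$ be a set of at most $N$ times, with $N\ge2$, and let*

$$\mathcal B=\Big\{(x,v):\ |v|\le1,\ \ p(x,v)\le\frac Ah\int_0^h\rho^p_t(x+vt)\,dt\Big\}.$$

*For $0\le f\le p1_{\mathcal B}$ and $|u|\le2$, let $\ell_s(x)$ be the minimum of $\rho_t^f(x+u(t-s))$ over $t=s$ and $t\in\mathcal T\cap(s,s+\delta]$. Then*

$$\frac1h\int_0^h ds\int\ell_s\,dx\ \ge\ \iint f-8A\delta-C\frac{\sqrt{A\delta}}{h}\,\ln^{3/2}(1/\delta)\,\ln N. \tag{15}$$

*Proof.* Step 1. For any square-integrable $f$ supported in $|v|\le1$, put $D_t(x)=\rho^f_t(x+ut)$. We claim that every increasing sequence of times $s_j$ satisfies

$$\sum_j\|D_{s_{j+1}}-D_{s_j}\|_2^2\le C\|f\|_2^2. \tag{16}$$

The Fourier transform in $x$ is $\hat D_t(k)=\psi_k(kt)$, where

$$\psi_k(\omega)=\int\hat f(k,v)e^{-i\omega(v-u)}dv .$$

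Since $|v-u|\le3$, Plancherel's theorem gives $\int(|\psi_k|^2+|\psi_k'|^2)d\omega\le C\int|\hat f(k,v)|^2dv$.

The squared increment of $\psi_k$ over any interval is at most $C$ times the integral of $|\psi_k|^2+|\psi_k'|^2$ over that interval. For length at most one this is the Cauchy–Schwarz inequality. For longer intervals it is the Sobolev inequality at each end. Summing over $j$ and integrating over $k$ proves Eq. (16).

Step 2. Let $O_s(x)$ be the maximum of $|D_t(x)-D_s(x)|$ over $t\in\mathcal T\cap(s,s+\delta]$, or zero if this set is empty. Consider the consecutive windows starting at $s=s_0+j\delta$, and number the times in each window, beginning with $s$.

Each difference $D_t-D_s$ is a sum of at most $1+\log_2N$ increments over dyadic index intervals, at most one of each length. For a given length these intervals do not overlap, even between windows. Equation (16) then gives

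$$\sum_j\|O_{s_0+j\delta}\|_2^2\le C\ln^2N\,\|f\|_2^2 .$$

If $f$ is supported in a square of side $d\ge\delta$, then $O_s$ is supported in an interval of length $6d$. Averaging over $s_0\in[0,\delta)$ and using the Cauchy–Schwarz inequality, we obtain

$$\frac1h\int_0^h\|O_s\|_1\,ds\le C\ln N\sqrt{d\delta/h}\ \|f\|_2. \tag{17}$$

Step 3. A change of variables gives

$$\int_0^h\rho_t^p(x+vt)\,dt\le\iint_{|x'-x|\le h|v'-v|}\frac{p(x',v')}{|v'-v|}\,dx'dv'.$$

Call $J(x,v)$ the part with $|v'-v|\le\delta$. It satisfies $\iint J\le4h\delta$.

Split the rest into $n\le C\ln(1/\delta)$ shells $d/2<|v'-v|\le d$, with $d=2\delta,4\delta,\dots$. Let $E$ be the square containing $(x,v)$ in a grid of side $d$. Let $\mu_E$ be the $p$-mass of $E$ and its eight neighbors. The shell contributes at most $2\mu_E/d$.

The points with $p\le2AJ/h$ have $p$-mass at most $8A\delta$, and we discard them. Every other point of $\mathcal B$ satisfies $p\le4nA\mu_E/(hd)$ for some $d$. Assign it to the smallest such square. This splits the rest of $f$ into pieces $f_E$ with

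$$\|f_E\|_2^2\le\frac{4nA\mu_E^2}{hd}.$$

The minimum of a sum is at least the sum of the minima. By Eq. (17), the piece $f_E$ loses a mean mass of at most $C\ln N\sqrt{nA\delta}\,\mu_E/h$ when its minimum is taken. Finally $\sum_E\mu_E\le9n$, which gives Eq. (15). ∎

### Position sensors of any design

Fix a small $\eta>0$. Put $\delta=P^{1-\eta}$ and $A=\delta^{6\eta-1}$, and let $h\in[\delta^\eta,2\delta^\eta]$ be a multiple of $\delta$. For small $P$ our assumption gives $\ln N\le\delta^{-\eta}$, so the error in Eq. (15) is $o(1)$.

Divide time into blocks of length $h$, with a uniformly random shift of the grid. In each block we restart the clock and $\theta$ at zero, and condition on the earlier outcomes. Let $\Gamma=(x,v)$ be the initial point of the block and $p$ its conditional density restricted to $|v|\le1$. Let $y$ be the record in $(0,2h]$, with conditional law $Q$. We shall prove

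$$\mathsf E\,1\{\Gamma\in\mathcal B\}=o(1). \tag{18}$$

For a path $X(\cdot)$, define $H_i$, $G$ and $L$ by comparing $g_i(\cdot|X(t_i),y_{<i})$ with the conditional densities of $Q$. Since $H_i$ is at most the corresponding relative entropy, the mean of $G$ on the true path is at most the information gained in $(0,2h]$. On average this is $O(h\ln(1/P))$.

Call $(\Gamma,y)$ *quiet* if

$$|v|\le1,\qquad G(x+vt)\le\sqrt h,\qquad\int_0^{2h}(v+\theta(t))^2dt\le\delta/16 .$$

A collision in $(0,2h]$ has probability at most $2h$. Markov's inequality therefore shows that the pair is quiet with mean probability $1-o(1)$.

By the chain rule, the mutual information between $\Gamma$ and $y$ is also $O(h\ln(1/P))$ on average. By Pinsker's inequality, the pair remains quiet with mean probability $1-o(1)$ when $y$ is drawn from $Q$ independently of $\Gamma$. We work with this product law.

Choose $s\in[0,h]$ and $u\in[3/2,2]$ uniformly. Consider the bent path that follows $x+vt$ until time $s$ and then has slope $u$ until $s+\delta$. Let $G'$ be the part of its sum $G$ that comes from $(s,s+\delta]$. It depends on $\Gamma$ only through $x+vs$.

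For each $y$, apply Lemma 2 to $f=p\,1_{\mathcal B}1_{\rm quiet}$, with $\mathcal T$ the measurement times in $(0,2h]$. Each $H_i$ is a function of position alone, so the definition of $\ell_s$ gives

$$\frac1h\int_0^hds\int\ell_s\,G'\,dx\le\frac\delta h\sum_i\int\rho^f_{t_i}H_i\,dx=\frac\delta h\iint f\,G\le\frac\delta h\sqrt h .$$

Thus the mean $\ell_s$-mass on which $G'>\sqrt h$ is at most $\delta/h$. Moreover $\ell_s\le\rho^f_s$, and $\rho_s^f$ is the density of $x+vs$ under $f$. By Eq. (15), the pair is quiet and the bent path has $G\le2\sqrt h$ with mean probability at least $\mathsf E\,1\{\Gamma\in\mathcal B\}-o(1)$.

At a further loss $o(1)$ we may require $L\ge1/4$, by Eq. (14). We may also require $|v+\theta(s)|\le1$, by quietness. On the resulting event,

$$W\big(v+\theta(s),u+\theta(s)\big)\ge c,\qquad\int_s^{s+\delta}(u+\theta)^2dt\ge\Big(\frac{\sqrt\delta}2-\frac{\sqrt\delta}4\Big)^2=\frac\delta{16}.$$

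In the true dynamics, the bent path and its record up to $s+\delta$ occur with weight at least $p(\Gamma)\,e^{-s-\delta}\,W L\;d\Gamma\,ds\,du\,dQ$. These histories are disjoint, because $s$ is the first collision time. Hence

$$5hP\ge\mathsf E\int_0^{2h}v(t)^2dt\ge c\,h\delta\,\big[\mathsf E\,1\{\Gamma\in\mathcal B\}-o(1)\big].$$

As $P/\delta\to0$, this proves Eq. (18).

Within each block we now choose, in Eq. (13),

$$q=\frac12\,\frac{p(X-Vt,V)}{\rho^p_t(X)}+\frac12\varphi(v(t)),$$

omitting the first term where its denominator vanishes. Always $\ln q\ge-C-v(t)^2/2$. With mean probability $1-o(1)$, the block has no collision, $|v|\le1$, and $\Gamma\notin\mathcal B$. In that case Jensen's inequality shows that the time average of $\ln q$ over the block is at least $\ln(A/2)$. Averaging Eq. (13) over the shift of the grid gives

$$\dot I\ge\big[1+(1-\eta)(1-6\eta)-o(1)\big]\ln(1/P).$$

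Since $\eta$ is arbitrary, this is the lower bound $\chi\ge2$.

### Gaussian errors in the gas

Again let $\delta=P^{1-\eta}$. Call a window of length $\delta$ *dark* if $\sum\sigma_i^{-2}\le\delta^{\eta-2}$ in it. We first show that dark windows are rare.

Condition on the whole history at the start of a window. Let $Q$ and $v_0(t)$ be the law of its record and the velocity in the absence of collisions. A velocity increment $z\in[1/2,1]$ at time $s\le\delta/2$ shifts each position by at most $\delta$. On a dark record it therefore gives $G\le\delta^\eta$.

If also $\int v_0^2dt\le\delta/64$, then $\int_s^\delta(v_0+z)^2dt\ge c\delta$, and $|v_0(s)|\le1$ for at least half of these $s$. Using Eq. (14) as above, we find

$$2P\delta\ge c\,\delta^2\Big[\mathsf E\,Q\Big(\text{dark},\ \int v_0^2dt\le\delta/64\Big)-C\delta^\eta\Big].$$

A collision, or an integral $\int v^2dt$ above $\delta/64$, has mean probability $o(1)$. Hence the mean fraction of dark windows is $o(1)$.

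Now take blocks whose length $h\sim[\ln(1/P)]^{-1/2}$ is a multiple of $\delta$. With mean probability $1-o(1)$, a block has $\sum\sigma_i^{-2}\ge\Pi=h\delta^{\eta-3}/2$. Give its outcomes the weights $\sigma_i^{-2}/\Pi$, cutting them off when their sum reaches one. Each weight is determined by earlier outcomes, so the weighted noise has second moment at most $1/\Pi$.

For a given block, form the weighted mean time and weighted mean outcome, in free coordinates, in the first and third preceding blocks. Let $\hat X$ be the line through these two points and $\hat V$ its slope. If the weights do not reach one, choose any line. With mean probability $1-o(1)$ the four blocks contain no collision, and throughout the given block

$$|X-\hat X|\le\Delta,\qquad|V-\hat V|\le\Delta,\qquad\Delta=\delta^{3/2-\eta}, \tag{19}$$

because $1/(h\sqrt\Pi)=o(\Delta)$.

In Lemma 1 choose, with $V'=v'-\theta$,

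$$r=\varphi(v)+\frac{|V'-\hat V|}{2\Delta^2}\,1\{|X-\hat X|\le\Delta,\ |V-\hat V|\le\Delta\}.$$

Along the path, $\bar r-1=\Delta^{-1}|V-\hat V|\,1\{|X-\hat X|\le\Delta\}$. Its integral over a straight piece within one block is at most $2$, so $\mathsf E\,\bar r=O(1/h)$. The first term of Eq. (12) is always at least $-C-v^2/2$. When Eq. (19) holds it is at least $2\ln(1/\Delta)-C$. Thus $\dot I\ge(2-o(1))\ln(1/\Delta)$, and letting $\eta\to0$ gives $\chi\ge3$.

## Models for cold damping

We keep the units of the preceding section. We use the fact that, for any chosen $K\ge1$, an integer $k$ can be encoded in $\ln K+O(1+|k|/K)$ nats.

We begin with a velocity sensor in the gas. At intervals $\delta$ it reports $v$ rounded to a multiple of $\sqrt\delta$, and an impulse subtracts the reported value. Then $P\le C\delta$. After the first measurement, the outcome is zero unless there was a collision in the last step. Its entropy is therefore at most $\delta[\frac32\ln(1/\delta)+C]$. This proves the first line of Eq. (7).

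### Case 1

Here the position sensor has Gaussian errors.

In the Langevin bath, measure at intervals $\delta$ with $\sigma^{-2}=2a^2(1+a)^2\delta$, and cancel the conditional mean of $v$ by an impulse each time. As $\delta\to0$, the steady covariance tends to that of the Kalman–Bucy filter,

$$\alpha=a,\qquad S=\frac1{1+a},\qquad w=S(1-S).$$

Equation (9) gives $\dot I=a$, and $1-S-w=a^2/(1+a)^2$. This attains Eq. (6) for $a\ge1$.

For $a<1$, run the protocol of rate one during a fraction $a$ of a long period $\tau_0$, and make no measurement otherwise. Begin each active phase with one measurement of unit error. This costs $O(\ln\tau_0)$ and makes the covariance bounded, so the transients are negligible as $\tau_0\to\infty$. The cooling approaches $a/4$, which completes Theorem 1.

In the gas, measure at intervals $\delta$ with $\sigma=\delta$. The outcomes in free coordinates are $Y_i=X(t_i)+\delta\zeta_i$. Put $\Lambda=\ln(1/\delta)$. For $n\le\min(i,1/\delta)$, form the interval of radius $2\Lambda/n$ around $(Y_i-Y_{i-n})/(n\delta)$. Following Lepski's method [18], intersect these intervals for $n=1,2,\dots$ as long as the intersection is nonempty. Choose $\hat V_i$ in it, and apply the impulse that makes $v=v_i\equiv V(t_i)-\hat V_i$.

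Let $O_i$ be the oscillation of $V$ in the last step. Equation (4) gives $\langle O_i^2\rangle\le C\delta(1+\langle v_{i-1}^2\rangle)$, and always

$$|v_i|\le2\Lambda+|\zeta_i|+|\zeta_{i-1}|+O_i .$$

Except with probability smaller than any power of $\delta$, all the errors used satisfy $|\zeta|\le\Lambda$. If in addition the last $n\ge1$ steps are free of collisions, then $|v_i|\le4\Lambda/n$. The most recent collision lies in any specified step with probability at most $\delta$. Summing over $n$ gives, for $i\ge1/\delta$,

$$\langle v_i^2\rangle\le C\delta\Lambda^2+C\delta\langle v_{i-1}^2\rangle .$$

Between measurements $\langle v^2\rangle$ grows by at most $\delta$. Hence $P\le C\delta\Lambda^2$.

To bound the information, round $X$ and $V$ to multiples of $\delta^{3/2}$ at time zero and after each step with a collision. Extrapolate linearly to obtain a path $\tilde X$. Its error $e_i=X(t_i)-\tilde X(t_i)$ is independent of $\zeta_i$, and $\langle e_i^2\rangle\le C\delta^3$.

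For each collision, encoding the step, the position correction and the slope correction costs on average $\Lambda$, $\Lambda/2$ and $3\Lambda/2$, up to constants. The entropy rate of $\tilde X$ is thus at most $3\Lambda+C$.

Replacing $\Pr(y)$ by another probability density can only increase $\langle\ln[\prod g_i/\Pr(y)]\rangle$. Use the mixture over $\tilde X$ of Gaussians centered on $\tilde X$, and keep only the term of the actual $\tilde X$. The change from $y$ to $Y$ has unit Jacobian, so

$$\sum_i\langle I_i\rangle\le\langle-\ln\Pr(\tilde X)\rangle+\sum_i\frac{\langle e_i^2\rangle}{2\delta^2}.$$

Therefore $\dot I\le3\Lambda+C$, which proves the third line of Eq. (7).

### Case 2

Here the position sensor has discrete outcomes, and usually reports only whether the particle is inside a window. Fix integers $n\ge3$ and $\tau_0\ge1$, on which constants may depend. Take a large integer $K>\tau_0$, put $\delta=K^{-n}$, and sample at intervals $\delta$.

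Time is divided into epochs, each with its own clock:

1. At times $0$ and $K^k\delta$, for $k=0,\dots,n$, the sensor reads $X$ rounded to a multiple of $\delta$.
2. After the reading at $K^k\delta$, let $\hat X$ be the line through this reading and the one at time $0$. An impulse sets $v=V-\hat V$, where $\hat V$ is its slope.
3. At every sampling time after $\delta$, the sensor first tests whether $|X-\hat X|\le K\delta$. If the test fails, or the clock reaches $\tau_0$, a new epoch begins.

Without a collision the extrapolation error stays below $K\delta$. Every epoch shorter than $\tau_0$ therefore contains a collision, and epochs begin at a mean rate of at most $1+1/\tau_0$.

Let $w_j$ be the speed at the start of epoch $j$. Let $u_j$ be the largest $|U|$ in the following time $\tau_0$, or zero if there is no collision. Let $\iota_j$ indicate a collision in the first step. Just after the first impulse, $|v|\le1+2\iota_j\max(w_j,u_j)$. The later impulses change $v$ by at most $3$ in total. Thus

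$$w_{j+1}\le4+2u_j+2\iota_jw_j ,$$

and the same bound without $\iota_j$ holds throughout the epoch. Given the past, the mean of $w_{j+1}^2$ is at most $C+8\delta w_j^2$. Summing over the epochs begun before $\tau$ gives $\langle\sum_jw_j^2\rangle\le C(1+\tau)$.

Consider a piece of an epoch on which $v$ is constant. Since $v=d(X-\hat X)/dt$, the test limits its duration to $2\delta+2K\delta/|v|$. It contributes at most $CK\delta(1+v^2)$ to $\int v^2dt$. An epoch has at most $n+2$ pieces, plus one for each collision. Its conditional mean contribution is then at most $CK\delta(1+w_j^2)$, so

$$P\le C\delta^{1-1/n}.$$

The information is at most the mean length of a code for the record. The duration of an epoch costs $\ln(\tau_0/\delta)$. Each of its at most $n+2$ readings, encoded relative to the preceding line, costs $\ln K+O(1+\sup|v|)$. The supremum is over this epoch and the previous one. Hence

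$$\dot I\le\Big(1+\frac1{\tau_0}\Big)\Big(2+\frac2n\Big)\ln\frac1\delta+C .$$

The sampling rate $1/\delta$ is within the allowed $N$ for a target $P$ of order $\delta^{1-1/n}$. Letting $K\to\infty$, and then $n,\tau_0\to\infty$, proves the second line of Eq. (7). This completes Theorem 2.

## Discussion

We have determined how the cooling limit of Ref. [3] changes when only the position is read. In the Langevin bath, Gaussian position errors cost a factor between two and four in information. In the gas, they change the exponent of the lowest temperature by a factor of two. A better position sensor recovers only part of this loss, and still needs $4/3$ of the information required by a velocity sensor.

Two questions remain open. We have not found the optimal Langevin bound for non-Gaussian position sensors. We also do not know whether the condition on $N$ can be removed. The restriction to uniform forces has a physical origin, since a quarter period in an arbitrarily stiff trap turns velocity into position.

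We expect the gas asymptotics to become relevant well below $(m_g/m)T$. This is about $10\ \mu$K for a silica sphere of diameter 100 nm in nitrogen at room temperature. A comparison with the experiments of Refs. [11,12] would require adding the trap and the measurement back-action, both of which our classical model omits.
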